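# Minimum Cuts with Prescribed Shore Cardinalities: Complexity and Progressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a set $N$ of positive integers. In an undirected graph on $n$ nodes with nonnegative edge weights, we look for a lightest cut whose shore has its cardinality in $N$. We ask which property of $N$ keeps this problem as well behaved as the ordinary minimum cut problem. The set $N$ is called multiplicatively syndetic if, for some $k$, it meets every progression $d,2d,\dots,kd$.

For infinite $N$ we prove that this condition holds if and only if Karger's bound survives the constraint: in connected graphs with positive weights, only $n^{O(\alpha)}$ cuts weigh at most $\alpha\ge1$ times the constrained optimum. It is also equivalent to a polynomial bound on the number of vertices of the bounded faces of the associated dominant. For efficiently decidable sets $N$ that contain a multiple of every positive integer, we obtain a dichotomy: unless FPT = W[1], the problem is polynomially solvable exactly when $N$ is multiplicatively syndetic.

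The proof combines an entropy estimate with a recent sunflower theorem of Bucić, He, and Lee. An elementary variant solves the problem with $n^{O(k)}$ maximum flow computations whenever the forbidden cardinalities contain no $k$-term arithmetic progression.

## 1 Introduction, Basics, and Hardness

Restricting the number of nodes on one side of a cut may leave the minimum cut problem easy, as for odd cuts, or make it hard, as for equicuts. Stephan [22] studies such restrictions for an arbitrary set of permitted cardinalities, and he introduces the corresponding node cardinality constrained cut polytopes. We investigate how the behavior of the problem depends on that set.

To be precise, let $G=(V,E)$ be an undirected graph on $n\ge2$ nodes with a root $s\in V$ and weights $w:E\to\mathbb R_+$. In algorithmic statements the weights are rational. A *shore* is a set $S\subseteq V\setminus\{s\}$, and its *weight* is $w(\delta(S))$. Given $N\subseteq\mathbb N=\{1,2,\dots\}$, a shore is *feasible* if $|S|\in N$, and the numbers in $\mathbb N\setminus N$ are *forbidden*. We denote by $\mathrm{CUT}_N$ the problem of finding a shore that attains

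$$\lambda_N:=\min\{w(\delta(S)) : S\subseteq V\setminus\{s\},\ |S|\in N\}.$$

Only instances with a feasible shore are considered. One may instead constrain the smaller side of the cut, and the results are the same (see Section 4). The dominant of the associated polytope is

$$D_N(G):=\operatorname{conv}\{\chi^{\delta(S)} : S\text{ feasible}\}+\mathbb R^E_+ .$$

Its nonempty bounded faces are the sets of minimizers of strictly positive weight functions. If $G$ is connected, the vertices of such a face correspond bijectively to the optimal shores.

The known tractable cases are mainly of a periodic nature. Padberg and Rao [20] solved the odd case, and Barahona and Conforti [2] the even case. The methods of Grötschel, Lovász, and Schrijver [13] and of Goemans and Ramakrishnan [11] allow one number or one residue class to be forbidden. Nägele, Sudakov, and Zenklusen [16] treat a permitted residue class modulo a fixed prime power, and Nägele and Zenklusen [17] give a randomized approximation scheme for every fixed modulus. Arbitrary cardinality constraints can be handled if the weights are integers and the cut value is bounded by a constant, see Oum and Sokołowski [19].

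Without any constraint, a connected graph with positive weights has only $n^{O(\alpha)}$ cuts within a factor $\alpha$ of the minimum. This is Karger's bound, see [14] and, for recent refinements, Cong and Xu [7]. We know of no earlier criterion on a general set $N$ for this bound or for tractability.

One might expect the density of $N$ or the lengths of its gaps to be decisive. Examples A and B in Section 3 show that they are not. The relevant notion comes from Ramsey theory: $N$ is *multiplicatively syndetic* if there is some $k$ such that

$$N\cap\{d,2d,\dots,kd\}\ne\emptyset\qquad\text{for all } d\in\mathbb N. \tag{1}$$

**Theorem 1.1.** *For every infinite set $N\subseteq\mathbb N$ the following are equivalent.*

*(a) $N$ is multiplicatively syndetic.*

*(b) There is a constant $C$ such that, for every connected graph with positive weights and every $\alpha\ge1$, at most $n^{C\alpha}$ shores, feasible or not, have weight at most $\alpha\lambda_N$.*

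*(c) There is a constant $C$ such that, for every connected graph $G$, each bounded face of $D_N(G)$ has at most $n^C$ vertices.*

We call $N$ *efficiently decidable* if $j\in N$ can be tested in time polynomial in $j$.

**Theorem 1.2.** *Let $N\subseteq\mathbb N$ be efficiently decidable.*

*(i) If $N$ is multiplicatively syndetic, then $\mathrm{CUT}_N$ can be solved in deterministic polynomial time.*

*(ii) If $N$ contains a multiple of every positive integer but is not multiplicatively syndetic, then $\mathrm{CUT}_N$ cannot be solved in polynomial time unless* FPT = W[1].

Recall that FPT = W[1] means that a clique of size $k$ in a graph on $h$ nodes can be detected in time $f(k)h^{O(1)}$ for a computable function $f$. This would contradict the exponential time hypothesis (ETH), see [5].

The substance of both theorems lies in their positive parts. We dispose of the negative parts right away, by inflating the nodes in a standard reduction (cf. Downey et al. [8]).

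Let $H$ be a simple graph on $h$ nodes and $d\in\mathbb N$. The graph $G(H,d)$ consists of the root $s$ and, for every node $v$ of $H$, a path on $d$ nodes with edge weights $h^3+1$. We call this path the *block* of $v$. The first nodes of the blocks are joined as in $H$ by edges of weight $1$. The first node of the block of $v$ is joined to $s$ by an edge of weight $h^2-\deg_H(v)$. Thus $G(H,d)$ is connected, has positive weights, and has $dh+1$ nodes.

**Lemma 1.3.** *Let $2\le k\le h$, and suppose that $d,2d,\dots,(k-1)d\notin N$ and $kd\in N$. Then the optimal shores of $G(H,d)$ are the unions of the blocks of those $k$-element node sets of $H$ that span the maximum number of edges.*

*Proof.* Let $U$ be a set of $j$ nodes of $H$ spanning $e(U)$ edges. The union of their blocks has weight $h^2j-2e(U)$, which lies in the interval $(h^2(j-1),h^2j]$. This union is infeasible for $j<k$ and feasible for $j=k$. A shore that splits a block weighs more than $h^3\ge h^2k$. ∎

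*Proof of Theorem 1.2(ii).* Suppose we want to detect a clique of size $k_0\ge1$ in a graph $H$ with at least $k_0$ nodes. By exhaustive search, find $d$ with $d,\dots,k_0d\notin N$, and then the least $k>k_0$ with $kd\in N$. Both numbers exist by assumption and depend only on $k_0$.

Add to $H$ a set of $k-k_0$ nodes, each adjacent to all other nodes. The new graph $H'$ has a clique of size $k$ if and only if $H$ has one of size $k_0$. By Lemma 1.3, an optimal shore of $G(H',d)$ decides this. Hence a polynomial algorithm for $\mathrm{CUT}_N$ would imply FPT = W[1]. ∎

*Proof of Theorem 1.1, (b)⇒(c)⇒(a).* The first implication is the case $\alpha=1$. For the second, assume that (a) fails. It suffices to exhibit, for arbitrarily large fixed $k$, connected graphs with positive weights that have $O(h)$ nodes and at least $\binom hk$ optimal shores as $h\to\infty$.

If $N$ contains a multiple of every positive integer, choose $d$ and $k$ as in the previous proof and apply Lemma 1.3 to an edgeless graph $H$.

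Otherwise, $N$ contains no multiple of some $d$. As $N$ is infinite, there is $a\in\{1,\dots,d-1\}$ with $a+kd\in N$ for arbitrarily large $k$. Take $h\ge k$ paths on $d$ nodes and one path $P$ on $a$ nodes, all with edge weights $h+1$. Join each of the first $h$ paths to $s$ and to $P$ by one edge of weight $1$ each. A feasible shore that splits no path must contain $P$, so it has weight exactly $h$. A shore that splits a path is heavier. Therefore $P$ together with any $k$ further paths is optimal. ∎

We proceed as follows. Section 2 shows that an additive property of $N$ bounds the number of light cuts in every graph. Section 3 derives this property from two conditions on progressions and completes the proofs of Theorems 1.1 and 1.2. Section 4 treats variants and describes the sets whose complexity we leave unclassified. All logarithms are to base $2$.

## 2 Counting Light Cuts

Geelen and Kapadia [10] and Nägele and Zenklusen [17] adapt random contraction to parity and divisibility constraints. They use the fact that, among a constant number of disjoint node sets, some union has a permitted cardinality. For multiplicatively syndetic sets there is no such constant. For instance, the numbers with an even number of binary digits satisfy (1) with $k=2$, but none of them is a sum of distinct powers of $4$.

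We therefore use a sliding scale: the more sets are available, the fewer of them should be needed. For numbers $a_1,\dots,a_t$ and $I\subseteq\{1,\dots,t\}$ we write $a(I):=\sum_{i\in I}a_i$.

Let $K\ge1$. We call $N$ *$(K,n)$-unavoidable* if, for any $t\ge2K$ positive integers $a_1,\dots,a_t$ with sum at most $n/2$, there is an index set $I$ such that

$$a(I)\in N\qquad\text{and}\qquad |I|\le\frac{K}{\log(t/K)}. \tag{2}$$

In the next two statements, $N$ is $(K,n)$-unavoidable, $G$ has $n$ nodes, and $\lambda>0$ is a number with

$$w(\delta(S))\ge\lambda\qquad\text{for all feasible shores } S\text{ with }|S|\le n/2. \tag{3}$$

For a partition $\Pi$ of $V$, let $w(\Pi)$ be the total weight of the edges between different parts. We set

$$\ell_j:=\max\Big\{0,\ 2\log\frac{j}{16K}\Big\},\qquad j\in\mathbb N.$$

**Lemma 2.1.** *Every partition $\Pi$ of $V$ into $p+1$ nonempty parts satisfies*

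$$\ell_1+\dots+\ell_p\le\frac{8K}{\lambda}\,w(\Pi).$$

*Proof.* If $p\le16K$, the left hand side is zero. So let $p>16K$.

The values $w(\delta(P))$, $P\in\Pi$, add up to $2w(\Pi)$. Hence, among the $p$ parts not containing $s$, there are $p'\ge p/2$ parts of weight at most $4w(\Pi)/p$. Of these, keep the $t:=\lfloor p'/2\rfloor$ parts with the fewest nodes. Together they have at most $n/2$ nodes, and $t\ge p/8>2K$.

By (2), some union of at most $K/\log(t/K)\le 2K/\ell_p$ of these parts is feasible. The weight of a union is at most the sum of the weights, so (3) gives

$$\lambda\le\frac{2K}{\ell_p}\cdot\frac{4w(\Pi)}{p}.$$

Since $\ell_1+\dots+\ell_p\le p\,\ell_p$, the claim follows. ∎

Karger [14] counts cuts by their intersections with spanning trees. We also use a spanning tree, but we adapt it to the family being counted, in the spirit of the dependence trees of Chow and Liu [6]. The numbers $\ell_j$ serve as code lengths for its edges.

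**Theorem 2.2.** *For every $\alpha\ge1$, at most $2^{55\alpha K}$ shores have weight at most $\alpha\lambda$.*

*Proof.* Let $\mathcal S$ be the family of these shores, and let $X$ be a uniformly random member of $\mathcal S$. For distinct nodes $u,v$, let $y_{uv}$ be the probability that $X$ contains exactly one of them. Then

$$\sum_{e\in E}w_ey_e=\mathbb E\,w(\delta(X))\le\alpha\lambda .$$

Let $T$ be a minimum spanning tree of the complete graph on $V$ with respect to $y$. Denote the lengths of its edges by $y_1\ge y_2\ge\dots\ge y_{n-1}$.

For $\theta\in[0,1]$, let $p(\theta)$ be the number of indices $j$ with $y_j>\theta$. Deleting these edges from $T$ leaves a partition $\Pi_\theta$ into $p(\theta)+1$ components. If $u$ and $v$ lie in different components, then the tree path between them contains an edge longer than $\theta$. By the minimality of $T$, this implies $y_{uv}>\theta$. Lemma 2.1 therefore yields

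$$\sum_{j=1}^{n-1}\ell_jy_j=\int_0^1\sum_{j\le p(\theta)}\ell_j\,d\theta\le\frac{8K}{\lambda}\int_0^1w(\{e\in E:y_e>\theta\})\,d\theta=\frac{8K}{\lambda}\sum_{e\in E}w_ey_e\le8\alpha K. \tag{4}$$

Since $s\notin X$, the shore $X$ is determined by the set of tree edges that it separates. Subadditivity of entropy gives

$$\log|\mathcal S|\le\sum_{j=1}^{n-1}H_2(y_j),$$

where $H_2$ is the binary entropy function. Gibbs' inequality $H_2(y)\le-y\log q-(1-y)\log(1-q)$, applied with $q=2^{-\ell_j}/(1+2^{-\ell_j})$, shows that

$$H_2(y_j)\le\ell_jy_j+\log(1+2^{-\ell_j})\le\ell_jy_j+2^{-\ell_j}\log e .$$

Moreover,

$$\sum_{j\ge1}2^{-\ell_j}\le\int_0^\infty\min\{1,(16K/z)^2\}\,dz=32K.$$

Together with (4), we obtain $\log|\mathcal S|\le8\alpha K+32K\log e\le55\alpha K$. ∎

Theorem 2.2 counts infeasible shores as well. Consequently it is enough to list shores by increasing weight until a feasible one appears. We recall the listing method of Lawler [15] and of Vazirani and Yannakakis [23].

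For disjoint sets $A,B\subseteq V$ with $s\in B$, the *cell* $(A,B)$ is the family of shores $S$ with $A\subseteq S\subseteq V\setminus B$. A lightest member of a cell can be found by one maximum flow computation. If $A=\emptyset$, the empty shore is such a member.

**Procedure 2.3. Cut-Ranking.**

*Input:* $G$, $s$, $w$, and the nonempty set $N\cap\{1,\dots,n-1\}$.

*Output:* An optimal shore.

1. Scale $w$ to be integral, complete $G$ by edges of weight zero, and replace every weight $w_e$ by $n^2w_e+1$.
2. Initialize a list with the single cell $(\emptyset,\{s\})$.
3. Remove from the list a cell $(A,B)$ whose lightest member $S$ has least weight. If $|S|\in N$, return $S$.
4. Let $v_1,\dots,v_q$ be the nodes outside $A\cup B$. For $i=1,\dots,q$, add the cell of those members of $(A,B)$ that agree with $S$ on $v_1,\dots,v_{i-1}$ and disagree with $S$ on $v_i$. Go to Step 3.

A cut has fewer than $n^2$ edges, so a shore that is optimal after Step 1 is also optimal for the original weights. After Step 1 we have $\lambda_N>0$. At the start of each round, the cells on the list partition the shores not yet inspected. Hence the shores are inspected in order of nondecreasing weight, and the output is optimal. Applying Theorem 2.2 with $\lambda=\lambda_N$ and $\alpha=1$, we get the following bound.

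**Corollary 2.4.** *If $N$ is $(K,n)$-unavoidable, then Procedure 2.3 stops after at most $2^{55K}$ rounds, each of which needs at most $n$ maximum flow computations.* ∎

The procedure does not need to know $K$. It is polynomial as soon as $K=O(\log n)$.

## 3 Two Arithmetic Conditions

We now give two conditions under which $N$ is unavoidable with $K=O(\log n)$. The first is (1). The second is more restrictive, but it is invariant under translation and leads to an explicit exponent.

### 3.1 Homogeneous Progressions

A *$k$-sunflower* consists of $k$ distinct sets whose pairwise intersections all equal the same set, the *kernel*. We use two known bounds.

**Theorem 3.1.** *(i) (Bucić, He, and Lee [4].) For every $k\ge3$ there are $\varepsilon\in(0,1)$ and $u_0$ such that, for all $u\ge u_0$, every family of more than $2^{(1-\varepsilon)u}$ subsets of a $u$-element set contains a $k$-sunflower.*

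*(ii) (Bell, Chueluecha, and Warnke [3].) There is an absolute constant $C_0\ge1$ such that, for all $k,r\ge2$, every family of at least $(C_0k\log r)^r$ sets of size $r$ contains a $k$-sunflower.* ∎

Part (i) was the Erdős–Szemerédi conjecture. It is proved in the recent preprint [4], and the case $k=3$ is in Naslund and Sawin [18]. The positive parts of Theorems 1.1 and 1.2 rely on it. Part (ii) serves only to control the dependence on $k$.

Obtaining equal subset sums from sunflowers is an idea of Erdős and Sárközy [9]. Here we also have to keep the number of summands within the bound (2). For this we use a block encoding of the kind employed by Alon, Shpilka, and Umans [1].

**Lemma 3.2.** *For every $k\ge3$ there is a constant $C(k)\ge1$ with the following property. Let $n\ge2$, and let*

$$K=C(k)\log n\qquad\text{or}\qquad K=3C_0k\log n\,\log(3\log n).$$

*Then, for any $t\ge2K$ positive integers $a_1,\dots,a_t$ with sum at most $n$, there are pairwise disjoint nonempty index sets $I_1,\dots,I_k$ with*

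$$a(I_1)=\dots=a(I_k)\qquad\text{and}\qquad |I_1|+\dots+|I_k|\le\frac K{\log(t/K)}.$$

*Proof.* Put $x:=\log(t/K)$. Since $2K\le t\le n$ and $K\ge 1$, we have $1\le x\le\log n$.

We begin with the first value of $K$. Take $\varepsilon$ and $u_0$ from Theorem 3.1(i). Fix an integer $m_0\ge\max\{1,u_0\}$ such that $\log(m+1)\le\varepsilon m/2$ for all $m\ge m_0$. Define

$$C(k):=\frac{5k2^{m_0}}{\varepsilon},\qquad m:=m_0+\lfloor x\rfloor,\qquad r:=\Big\lceil\frac{4\log n}{\varepsilon m}\Big\rceil .$$

From $m\ge x$ and $x\le\log n$ we get $r\le5\log n/(\varepsilon x)=K/(k2^{m_0}x)$. Also $2^m\le2^{m_0}t/K$. Thus

$$kr\le K/x\qquad\text{and}\qquad r2^m\le t. \tag{5}$$

Let $B$ be the union of $r$ disjoint sets $B_1,\dots,B_r$ of size $m$. By (5), there is an injective map $\varphi$ from the pairs $(i,A)$ with $A\subseteq B_i$ into $\{1,\dots,t\}$. For $X\subseteq B$ set

$$\sigma(X):=\sum_{i=1}^r a_{\varphi(i,\,X\cap B_i)}\in\{1,\dots,n\},$$

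and call $(\sigma(X),|X\cap B_1|,\dots,|X\cap B_r|)$ the *type* of $X$. The number of types is at most

$$n(m+1)^r\le2^{\varepsilon rm/4}\cdot2^{\varepsilon rm/2}<2^{\varepsilon|B|}.$$

So more than $2^{(1-\varepsilon)|B|}$ subsets of $B$ have the same type. As $|B|\ge u_0$, they contain a $k$-sunflower $X_1,\dots,X_k$, say with kernel $Y$.

Fix $i$. The traces $X_j\cap B_i$ have the same size, and all of them contain $Y\cap B_i$. If two traces coincide, then they equal $Y\cap B_i$, and hence so do all the others. The traces on $B_i$ are therefore either all equal or pairwise distinct. Let $J$ be the set of those $i$ for which they are pairwise distinct. It is nonempty because $X_1\ne X_2$. Define

$$I_j:=\{\varphi(i,X_j\cap B_i) : i\in J\},\qquad j=1,\dots,k.$$

These sets are nonempty, and they are pairwise disjoint since $\varphi$ is injective. The indices $i\notin J$ contribute the same amount to each $\sigma(X_j)$, so the sums $a(I_j)$ agree. By (5), the total size of the sets is at most $K/x$.

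For the second value of $K$, let $r:=\lceil(\log n)/x\rceil+1$. Then $2\le r\le(3\log n)/x$, and

$$\binom tr\ge\Big(\frac{2^xK}{r}\Big)^r\ge n\,(C_0k\log r)^r .$$

Hence at least $(C_0k\log r)^r$ index sets of size $r$ have the same sum. By Theorem 3.1(ii), they contain a $k$-sunflower. Removing its kernel leaves $k$ disjoint nonempty sets with equal sums and total size at most $kr\le K/x$. ∎

**Theorem 3.3.** *Let $k\ge3$ and $n\ge2$, and suppose that $N$ meets every set $\{d,2d,\dots,kd\}$ with $kd\le n/2$. Then $N$ is $(K,n)$-unavoidable for both values of $K$ in Lemma 3.2. In particular, Procedure 2.3 needs at most $n^{55C(k)}$ rounds. For $n\ge4$ it also needs at most $n^{O(k\log\log n)}$ rounds, with an absolute implied constant.*

*Proof.* Let $a_1,\dots,a_t$ be as in the definition of unavoidability. Take $I_1,\dots,I_k$ from Lemma 3.2 and put $d:=a(I_1)$. Then $kd\le n/2$, so $jd\in N$ for some $j\le k$. The set $I=I_1\cup\dots\cup I_j$ satisfies (2). The bounds on the number of rounds follow from Corollary 2.4. ∎

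*Proof of Theorem 1.1, (a)⇒(b), and of Theorem 1.2(i).* We may assume that (1) holds with $k\ge3$. Then Theorem 3.3 applies for every $n$, which proves Theorem 1.2(i). In a connected graph with positive weights we have $\lambda_N>0$. Theorem 2.2 with $\lambda=\lambda_N$ and $K=C(k)\log n$ now gives (b) with $C=55\,C(k)$. ∎

**Example A: Tractable Sets.** Condition (1) holds with $k=4$ for the composite numbers. It holds with $k=2$ for the nonsquares, for the numbers with an odd number of prime factors (counted with multiplicity), and for the numbers with an even number of binary digits. Thus $\mathrm{CUT}_N$ is polynomially solvable for each of these sets. The last one forbids the whole interval $[4^i,2\cdot4^i)$ for every $i\ge0$, so gaps of linear length need not cause hardness.

**Example B: Intractable Sets.** The squares contain a multiple of every positive integer, but they miss $p,2p,\dots,kp$ for every prime $p>k$. So Theorem 1.2(ii) applies to them.

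Far fewer forbidden values already suffice. Let

$$N=\mathbb N\setminus\{j\cdot i! : i\ge2,\ 1\le j\le i\}.$$

Only $O(\log^2n)$ numbers up to $n$ are forbidden, and no two of them are consecutive. In particular, $N$ contains a multiple of every positive integer. Since (1) fails for $d=k!$ whenever $k\ge2$, Theorem 1.2(ii) applies again. On the other hand, Theorem 3.3 with $k=O(\log^2n)$ solves this problem in quasipolynomial time. Under ETH, therefore, Theorem 1.2(ii) cannot be strengthened to NP-hardness.

### 3.2 Arbitrary Progressions

Condition (1) is sensitive to translation: it holds for the even numbers and fails for the odd ones. For a translation invariant criterion, all arithmetic progressions have to be considered. Progressions always have positive difference.

In this setting a standard maximality argument for sets with distinct subset sums replaces the sunflowers. For progressions in subset sums without a bound on the number of summands, see Erdős and Sárközy [9] and Schoen [21].

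**Theorem 3.4.** *Let $k,n\ge2$, and suppose that $N$ meets every $k$-term arithmetic progression of integers in $[1,n/2]$. Then $N$ is $(2k\log n,\,n)$-unavoidable. Consequently, Procedure 2.3 needs at most $n^{110k}$ rounds.*

*Proof.* Let $K:=2k\log n$, and let $a_1,\dots,a_t$ be $t\ge2K$ positive integers with sum at most $n/2$. Put $x:=\log(t/K)$ and $r:=\lceil(\log n)/x\rceil$. As before $1\le x\le\log n$, so $r\le(2\log n)/x=K/(kx)$.

Call an index set $T$ *free* if distinct subsets of $T$ with at most $r$ elements have distinct sums. If $|T|\ge r2^x$, then $T$ has at least $2^{xr}\ge n$ subsets of size $r$, and their sums lie in $[1,n/2]$. Hence every free set has fewer than $r2^x=rt/K\le t/k$ elements.

For $j=1,\dots,k$, choose an inclusionwise maximal free set $T_j$ among the indices outside $T_1\cup\dots\cup T_{j-1}$. Some index $i_0$ remains unused.

The set $T_j\cup\{i_0\}$ is not free, so it has two distinct subsets with at most $r$ elements and equal sums. Remove their common elements. Since $T_j$ is free, exactly one of the remaining sets contains $i_0$. We thus obtain $P_j,Q_j\subseteq T_j$ with

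$$|P_j|,|Q_j|\le r\qquad\text{and}\qquad a(P_j)=a(Q_j)+a_{i_0}.$$

Consider the sets

$$I_j:=P_1\cup\dots\cup P_j\cup Q_{j+1}\cup\dots\cup Q_k,\qquad j=1,\dots,k.$$

Their sums form a $k$-term progression in $[1,n/2]$ with difference $a_{i_0}$, so one of the sums lies in $N$. Since $|I_j|\le kr\le K/x$, condition (2) holds. The last assertion follows from Corollary 2.4. ∎

The linear dependence of the exponent on $k$ is optimal under ETH. Indeed, $N=\{k,k+1,\dots\}$ satisfies the hypothesis, and Lemma 1.3 with $d=1$ encodes the search for a clique of size $k$. By Chen et al. [5], ETH excludes a running time of $f(k)n^{o(k)}$ for that problem.

For an integer $b\ge0$ let $N-b:=\{j\in\mathbb N : j+b\in N\}$. We denote by $\mathrm{CUT}^{+}_N$ the problem $\mathrm{CUT}_{N-b}$ in which $b$ is part of the input and is given in unary.

**Theorem 3.5.** *Let $N$ be efficiently decidable, and suppose that $N$ meets every infinite arithmetic progression in $\mathbb N$. If the arithmetic progressions in $\mathbb N\setminus N$ have bounded length, then $\mathrm{CUT}^{+}_N$ can be solved in polynomial time. Otherwise it cannot, unless* FPT = W[1].

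*Proof.* A bound on the length of forbidden progressions passes from $N$ to every $N-b$. So the first assertion follows from Theorem 3.4.

For the second, let $k_0$ be given. Search for $b$ and $d$ such that $b+d,\dots,b+k_0d$ are forbidden, and then for the least $k>k_0$ with $b+kd\in N$. Lemma 1.3 applies to $N-b$, and we conclude as in the proof of Theorem 1.2(ii). ∎

**Example C: Forbidden Squares and Forbidden Primes.** By a classical theorem of Fermat and Euler, no four squares form an arithmetic progression. If the squares are forbidden, then $\mathrm{CUT}^+_N$ is therefore polynomially solvable.

Now forbid the primes. Then $\mathrm{CUT}_N$ is polynomially solvable, because (1) holds with $k=2$. With translations the situation changes. If $k$ primes form a progression with difference $d$, then every prime $p\le k/2$ divides $d$, since otherwise two of the terms would be multiples of $p$. Thus there is no infinite progression of primes, and $d\le n$ forces $k=O(\log n)$ by Chebyshev's estimate. Theorem 3.4 solves $\mathrm{CUT}^+_N$ in $n^{O(\log n)}$ rounds.

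However, the primes contain arbitrarily long progressions by the theorem of Green and Tao [12], so the negative part of Theorem 3.5 applies. Under ETH, this problem is consequently neither polynomially solvable nor NP-hard.

## 4 Extensions

Stephan [22] also considers the version in which the cardinality of the smaller side of the cut must belong to $N$. Theorems 1.1, 1.2, and 3.3–3.5 hold for this version too. Condition (3) involves only shores with at most $n/2$ nodes, so it is satisfied by the new optimum. In Step 3 of Procedure 2.3 one tests whether $\min\{|S|,n-|S|\}\in N$. In the constructions of Section 1, one attaches to $s$ a path of heavy edges that doubles the number of nodes. For every cut without heavy edges, the smaller side is then the one not containing $s$.

Theorem 1.1 covers every infinite set $N$, and finite sets can be handled by enumeration. Theorem 1.2, however, does not classify the infinite sets that contain no multiple of some $d$. This class includes the odd numbers, for which the problem is easy although the number of optimal cuts is not polynomially bounded.

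The class also includes hard cases. Suppose that such a set $N$ is efficiently decidable and has arbitrarily long gaps, as the set of primes does with $d=4$. Given $k$, choose $c\in N$ with $c>kd$ and $c-1,\dots,c-kd\notin N$. Add to $G(H,d)$ an isolated block of $c-kd$ nodes. A feasible union of blocks must contain the new block and at least $k$ others, and any $k$ others suffice. The proof of Lemma 1.3 then shows that $\mathrm{CUT}_N$ has no polynomial algorithm unless FPT = W[1].

For sets in this class, the cardinality constraint can force a prescribed node into the shore. A full classification therefore requires an understanding of $(s,t)$-cuts. Lemma 2.1 does not carry over to them, because it needs arbitrary unions of parts to be admissible shores. In particular, we do not know whether a lightest $(s,t)$-cut whose shore has nonsquare cardinality can be found in polynomial time. We also leave open whether the factor $\log\log n$ in Theorem 3.3 can be removed while keeping the exponent linear in $k$.

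## References

[1] N. Alon, A. Shpilka, and C. Umans, *On sunflowers and matrix multiplication*, Comput. Complexity **22** (2013), pp. 219–243.

[2] F. Barahona and M. Conforti, *A construction for binary matroids*, Discrete Math. **66** (1987), pp. 213–218.

[3] T. Bell, S. Chueluecha, and L. Warnke, *Note on sunflowers*, Discrete Math. **344** (2021), 112367.

[4] M. Bucić, F. He, and H. Lee, *Proof of the Erdős–Szemerédi sunflower conjecture*, preprint, arXiv:2610.26686, 2026.

[5] J. Chen, X. Huang, I. A. Kanj, and G. Xia, *Strong computational lower bounds via parameterized complexity*, J. Comput. System Sci. **72** (2006), pp. 1346–1367.

[6] C. K. Chow and C. N. Liu, *Approximating discrete probability distributions with dependence trees*, IEEE Trans. Inform. Theory **14** (1968), pp. 462–467.

[7] Y. Cong and C. Xu, *Sharp bounds on the number of small cuts*, preprint, arXiv:2609.10255, 2026.

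[8] R. G. Downey, V. Estivill-Castro, M. R. Fellows, E. Prieto, and F. A. Rosamond, *Cutting up is hard to do: the parameterised complexity of k-cut and related problems*, Electron. Notes Theor. Comput. Sci. **78** (2003), pp. 209–222.

[9] P. Erdős and A. Sárközy, *Arithmetic progressions in subset sums*, Discrete Math. **102** (1992), pp. 249–264.

[10] J. Geelen and R. Kapadia, *Computing girth and cogirth in perturbed graphic matroids*, Combinatorica **38** (2018), pp. 167–191.

[11] M. X. Goemans and V. S. Ramakrishnan, *Minimizing submodular functions over families of sets*, Combinatorica **15** (1995), pp. 499–513.

[12] B. Green and T. Tao, *The primes contain arbitrarily long arithmetic progressions*, Ann. of Math. **167** (2008), pp. 481–547.

[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[14] D. R. Karger, *Minimum cuts in near-linear time*, J. ACM **47** (2000), pp. 46–76.

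[15] E. L. Lawler, *A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem*, Management Sci. **18** (1972), pp. 401–405.

[16] M. Nägele, B. Sudakov, and R. Zenklusen, *Submodular minimization under congruency constraints*, Combinatorica **39** (2019), pp. 1351–1386.

[17] M. Nägele and R. Zenklusen, *A new contraction technique with applications to congruency-constrained cuts*, Math. Program. **183** (2020), pp. 455–481.

[18] E. Naslund and W. Sawin, *Upper bounds for sunflower-free sets*, Forum Math. Sigma **5** (2017), e15.

[19] S. Oum and M. Sokołowski, *Polynomial-size encoding of all cuts of small value in integer-valued symmetric submodular functions*, preprint, arXiv:2603.10710, 2026.

[20] M. W. Padberg and M. R. Rao, *Odd minimum cut-sets and b-matchings*, Math. Oper. Res. **7** (1982), pp. 67–80.

[21] T. Schoen, *Arithmetic progressions in sums of subsets of sparse sets*, Acta Arith. **147** (2011), pp. 283–289.

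[22] R. Stephan, *Cardinality constrained combinatorial optimization: complexity and polyhedra*, Discrete Optim. **7** (2010), pp. 99–113.

[23] V. V. Vazirani and M. Yannakakis, *Suboptimal cuts: their enumeration, weight and number*, in Proc. ICALP 1992, Lecture Notes in Comput. Sci. 623, Springer, 1992, pp. 366–377.
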